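# Episodic Bonuses Remove Bad Policy-Gradient Fixed Points in Linear MDPs When Memory Is Slow and Retentive

Claude

*Autonomous unpublished manuscript*

## Abstract

Episodic exploration bonuses free policy-gradient agents from stationary, suboptimal policies, and the benefit depends on the agent's memory. We prove a bound containing both effects for the elliptical bonus of E3B. The environment is a finite MDP with a hidden context and transitions linear in fixed bonus features, which includes all tabular tasks. The bonus is suitably scaled and is cleared after each round of polynomial length. The policy gives every action a small minimum probability and reads its memory only between rounds.

Under these conditions, discounted regret at the visited states is at most $\varepsilon$ plus polynomial multiples of two quantities. One is the stationarity gap of the standard policy-gradient update. The other is the square root of the information per round that memory forgets or newly acquires. No restarts, mixing time or distribution-mismatch coefficient enters. With lossless memory and enough rounds, every fixed point is therefore a near-optimal in-context learner.

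Given restarts and an optimization oracle for a policy class closed under improvement, conservative policy iteration reaches a small gap from polynomially many samples. Without restarts we do not prove convergence. On a hidden-path task, the guarantee fails if the bonus is removed, if memory is too small, or if the policy reads a single bit that changes within a round.

## 1 Introduction

Malegaonkar, Patil and Christensen (2026) crossed episodic bonuses with memory architectures. They found that a small price on exploratory moves can freeze every architecture at a suboptimal policy, that a bonus ends the freeze, and that the gain then depends on what memory can hold. They concluded that a bonus supplies exposure and memory turns it into return. Their formal results concern planning, so the claim about policy-gradient training remained empirical.

Existing theory does not supply that claim. A stationary point of policy gradient is known to be good when the training distribution already covers an optimal policy, and it can be bad otherwise (Kakade and Langford 2002; Agarwal et al. 2021; Bhandari and Russo 2024). An episodic bonus is an awkward repair. It is erased after each episode, it depends on the trajectory, and the policy does not see it. We ask whether it nevertheless removes the bad stationary points, and what it requires of memory.

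There are three results.

- **A regret bound without coverage (Theorem 1).** We assume linear dynamics, an action floor, a suitably scaled bonus, long rounds and memory read between rounds. Regret at visited states is then controlled by the stationarity gap and by an information term belonging to memory. The bound holds for every prior and every memory rule, without restarts or mixing.
- **Polynomial training with restarts (Theorem 2).** If the environment restarts at the discount rate, the update is nearly the gradient of a potential. Conservative policy iteration over a class closed under improvement then makes the gap small.
- **Three conditions that cannot be dropped (Proposition 1).** One hidden-path task shows that the bonus, the memory capacity and the timing restriction are each needed.

The closest positive results are PC-PG (Agarwal et al. 2020) and Optimistic NPG (Liu et al. 2023). PC-PG stores a growing cover of past policies. Optimistic NPG computes its bonus from a fresh batch of restarted trajectories and uses an optimistic critic. Both treat one fully observed MDP. Our update uses only realized returns, and its bonus comes from the trajectory being scored.

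Henaff, Jiang and Raileanu (2023) argue informally that episodic bonuses work by covering the space within each episode, and show that they can fail when episodes are too short. Viteri et al. (2026) show that maximizers of intrinsic objectives can forfeit information through an irreversible early choice. Our regret does not charge for such choices. In meta-RL, the mutual dependence of exploration and exploitation is a recognized source of poor local optima (Liu et al. 2021), and regret guarantees are known for models trained by supervised imitation (Lin, Bai and Mei 2024). We know of no earlier coverage-free guarantee for the fixed points of policy gradient with a single-trajectory bonus.

Sections 2 and 3 give the model, Section 4 states the results, and Section 5 discusses their scope. All proofs are in the appendix.

## 2 Background

### 2.1 Hidden Contexts and Memory

Let $\mathcal C,\mathcal S,\mathcal A$ be finite sets of contexts, states and actions, with $A=|\mathcal A|\ge2$. A context $c$ is drawn from a prior once per episode. It determines the initial distribution, the kernels $P_{c,a}$, and finitely-valued rewards in $[0,1]$ with means $r_c(s,a)$. The agent observes states and rewards but need not observe $c$.

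This is the POMDP of meta-RL (Duan et al. 2016). In MysteryPath, $s$ is the position and $c$ is the invisible path. A POMDP with a perfect reward machine (Toro Icarte et al. 2019) also fits, with $s$ the pair of observation and machine state.

Fix a discount $\gamma\in[\frac12,1)$ and put $H=1/(1-\gamma)$. We write $V_c^\star$ and $V_c^\pi$ for discounted values in context $c$, without any bonus.

### 2.2 Exploration Bonuses

For features $\phi:\mathcal S\to\mathbb R^d$ with $\|\phi\|\le1$, E3B (Henaff et al. 2022) pays $\beta b_t$, where

$$b_t=\phi(s_t)^\top\Big(\lambda I+\sum_{i<t}\phi(s_i)\phi(s_i)^\top\Big)^{-1}\phi(s_t).$$

The sum starts from the last time the bonus was cleared.

**Assumption 1 (Linear dynamics).** For every $c$, $a$ and $f:\mathcal S\to[0,1]$, there is $w$ with $\|w\|\le\sqrt d$ such that $P_{c,a}f(s)=\phi(s)^\top w$ for all $s$.

One-hot features satisfy this for every task, with $d=|\mathcal S|$. A linear MDP of dimension $d'$ (Jin et al. 2020) satisfies it with $d=Ad'$, after concatenating and rescaling the action features. Rewards need not be linear.

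### 2.3 The Policy-Gradient Update

Practical implementations discount returns but give all time steps equal weight. The resulting update need not be the gradient of any function (Nota and Thomas 2020). It approximates the average-reward gradient when the chain mixes well within the discount horizon (Baxter and Bartlett 2001). We study its fixed points without that assumption.

## 3 Setup

**Rounds and memory.** An episode consists of $L$ rounds of $T$ steps. The context and the state carry over between rounds. The bonus is cleared at the start of each round.

Round $\ell$ begins with a memory value $z_\ell$ in a finite set $\mathcal Z$. It uses a policy $\pi_\ell(a\mid z_\ell,s)$ and produces a record $\tau_\ell$ of its states, actions and rewards. The next value $z_{\ell+1}$ is an arbitrary, possibly randomized, function of $(z_\ell,\tau_\ell)$. Thus memory may be written at every step, but the policy reads a snapshot. The initial value $z_1$ may be correlated with $c$. The case $L=1$, $z_1=c$ is ordinary E3B with a visible layout.

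A policy is *floored* if all its probabilities are at least $\xi$. All policies being trained are floored.

**Returns.** Within a round, let

$$G_t=\sum_{k=t}^{T-1}\Big(\prod_{i=t}^{k-1}\Gamma_i\Big)(r_k+\beta b_k).$$

In the main model there are no restarts and $\Gamma_i=\gamma$. In the variant *with restarts*, the $\Gamma_i$ are independent Bernoulli($\gamma$) coins, included in the record. When $\Gamma_i=0$, the next state is redrawn from the initial distribution, while the context, memory and bonus persist.

**Definition 1 (Stationarity gap).** Let $v_\ell=\mathbb E\big[\frac1T\sum_tG_t\nabla\log\pi_\ell(a_t\mid z_\ell,s_t)\big]$ be the expected REINFORCE update of the table $\pi_\ell$. Set

$$\mathrm{Gap}_\ell=\max_{\pi'\text{ floored}}\langle v_\ell,\pi'-\pi_\ell\rangle,\qquad \mathrm{Gap}=\frac1L\sum_\ell\mathrm{Gap}_\ell .$$

The gap is zero exactly at the fixed points of the projected update. These exist by Brouwer's theorem, because the update is continuous in the policy.

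**Definition 2 (Regret).** Following Kakade (2003), we measure suboptimality at the states the agent visits:

$$\mathrm{Reg}=\frac1{LT}\sum_{\ell,t}\mathbb E\Big[V_c^\star(s_t)-V_c^{\pi_\ell(\cdot\mid z_\ell,\cdot)}(s_t)\Big].$$

The comparator knows the context.

**Definition 3 (Forgetting).** With mutual information in nats,

$$\mathrm{Forget}=\frac1L\sum_\ell\big[I(c;z_\ell,\tau_\ell)-I(c;z_{\ell+1})\big],\qquad \mathrm{Learn}=I(c;z_{L+1})-I(c;z_1).$$

A memory is *lossless* if $\mathrm{Forget}=0$ under every policy. The full history is lossless, and so is any sufficient statistic of it for $c$. Always $\mathrm{Learn}\le\log\min(|\mathcal C|,|\mathcal Z|)$.

**Parameters.** For an accuracy $\varepsilon\in(0,1]$, put

$$\xi=\frac{\varepsilon}{4AH^2},\quad \sigma=\Big(\frac{\varepsilon^2}{12Ad^2H^4}\Big)^2,\quad \Lambda=\log\frac2\sigma,\quad \kappa=\frac{\varepsilon}{12dH\Lambda^2}.$$

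The ridge is $\lambda=\sigma T$ and the bonus coefficient is $\beta=\kappa T$. Finally, let

$$B=H\Big(1+\frac\kappa\sigma\Big),\qquad K=\frac{H^2}{\kappa\xi}=\frac{48AdH^5\Lambda^2}{\varepsilon^2},\qquad K'=\frac{3BK}{\xi}.$$

## 4 Results

### 4.1 The Bonus Removes Distribution Mismatch

**Theorem 1 (Exposure and retention).** *Suppose Assumption 1 holds and use the parameters above. There is $T_0=\mathrm{poly}(d,A,H,1/\varepsilon)$, with $T_0\ge H^2$, such that for every $T\ge T_0$, every $L$, every prior, every memory rule and every floored policy,*

$$\mathrm{Reg}\;\le\;\varepsilon+K\cdot\mathrm{Gap}+K'\sqrt{\mathrm{Forget}+\frac{\mathrm{Learn}}L}.$$

*This holds both without and with restarts.*

The constants do not depend on $|\mathcal S|$, $|\mathcal C|$, $|\mathcal Z|$ or $T$. For a visible context the last term vanishes. For lossless memory and $L\ge(K'/\varepsilon)^2\log|\mathcal C|$, every fixed point has regret at most $2\varepsilon$. This is so even though the update gives no credit for information used in later rounds.

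The main difficulty is that the chain may mix more slowly than a round lasts. The bonus then stays random, and different states see different average bonuses. The update is consequently not policy improvement for any single reward function.

We show that the average bonus seen from the current state is almost unchanged by a transition, for every Markov chain (Lemma 2). This permits an optimism argument in which each state uses its own view of the bonus (Lemma 3).

**Corollary 1 (Mean reward).** *In the setting of Theorem 1 without restarts, suppose each context satisfies the average-reward optimality equation with constant gain $\bar r_c$ and a bias function of span at most $D$. Then the expected extrinsic reward per step is at least $\mathbb E\,\bar r_c-(D+\mathrm{Reg}+1)/H$.*

**Remark (Networks).** Theorem 1 does not depend on how policies are represented. Suppose they are smooth functions of shared parameters, with Jacobian $\mathsf J$. Let $v=(v_\ell/L)_\ell$, so that the expected parameter update is $\mathsf J^\top v$, and let $\pi^+$ attain the gap. Since conditional expected returns lie in $[0,B]$, every vector $w$ gives

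$$\mathrm{Gap}\le\|w\|\,\|\mathsf J^\top v\|+B\,\mathbb E\big\|(\pi^+-\pi-\mathsf Jw)(\cdot\mid z_\ell,s_t)\big\|_1 .$$

The approximation error here is averaged over the agent's own visits only.

### 4.2 With Restarts, Training Makes the Gap Small

Let $\Pi$ be a finite class of floored policies. Let $\chi$ be the largest amount by which any $\mathrm{Gap}_\ell$ exceeds $\max_{\pi'\in\Pi}\langle v_\ell,\pi'-\pi_\ell\rangle$, when all rounds use policies in the convex hull of $\Pi$. This is the usual closure error (Scherrer and Geist 2014). The extreme floored tables form a class with $\chi=0$ and $\log|\Pi|=|\mathcal Z||\mathcal S|\log A$.

We train the rounds in order by conservative policy iteration (Kakade and Langford 2002). For round $\ell$, start from any member of $\Pi$ and repeat the following $N$ times:

1. Estimate $v_\ell$ from $m$ fresh episodes.
2. Find $\pi^+\in\Pi$ maximizing the inner product with the estimate.
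3. Replace $\pi_\ell$ by $(1-\eta)\pi_\ell+\eta\pi^+$.

Keep a uniformly chosen one of the $N$ policies at which estimates were taken.

**Theorem 2 (Training with restarts).** *Use the setting of Theorem 1 with restarts, and take $T\ge T_1$ for a suitable $T_1=\mathrm{poly}(d,A,H,1/\varepsilon)\ge T_0$. There are $N,m,1/\eta=\mathrm{poly}(d,A,H,1/\varepsilon,\log|\Pi|)$ for which the output satisfies $\mathbb E\,\mathrm{Gap}\le\chi+\varepsilon/K$. Training uses at most $NmL^2T$ steps.*

*If also $\chi=0$, the memory is lossless and $L\ge(K'/\varepsilon)^2\log|\mathcal C|$, then $\mathbb E\,\mathrm{Reg}\le3\varepsilon$.*

For one visible MDP, Optimistic NPG has much better rates. The purpose of Theorem 2 is to show that this training procedure produces an in-context learner for hidden contexts.

### 4.3 Bonus, Capacity and Timing Are Each Needed

The *hidden ring* is a one-dimensional MysteryPath with a price on movement. Its positions are $0,\dots,n-1$, with $n\ge2$, and episodes start at $0$. The context is uniform on $\{0,1\}^n$. The actions are the two digits and *rest*.

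At position $i$, the digit $c_i$ advances to $i+1\bmod n$. The other digit and *rest* return to $0$. Advancing from $n-1$ completes a lap and pays $1$. Resting pays $p=1/(4n)$, and everything else pays $0$. The optimal reward per step is $1/n$. We use one-hot features, $H=40n$, and no restarts.

**Proposition 1 (The hidden ring).** *In (i)–(iii), let $z_1$ be constant.*

1. ***(i) Bonus and memory.*** *There is a memory with fewer than $2^{n+1}$ values for which, when $T\ge T_0$ and $L\ge n(K'/\varepsilon)^2$, every fixed point earns at least $0.9/n$ per step.*
2. ***(ii) No bonus.*** *If $\beta=0$, then for every memory, $T$ and $L$, some floored policy has $\mathrm{Gap}\le H\xi^{n-1}$ and earns at most $0.25/n+\xi^n$ per step.*
3. ***(iii) Small memory.*** *With any bonus, every policy earns at most $0.25/n+|\mathcal Z|2^{-n}+1/T$ per step.*
4. ***(iv) Fast memory.*** *Let the context be visible and $L=1$, and keep the bonus of Theorem 1. Let the policy and its deviations also read a bit that flips at time $T/2$. For all sufficiently small $\varepsilon$, and then all sufficiently large even $T$, some floored policy has $\mathrm{Gap}\le\xi^{n-1}$ and earns at most $0.7/n$ per step.*

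Part (ii) is a version of the familiar chain example (Kakade and Langford 2002). Parts (i) and (iii) locate the required capacity at $n-O(\log n)$ to $n+1$ bits.

In part (iv), the gap is $O(\varepsilon^{n-1})$ for each $n$, while the loss does not shrink with $\varepsilon$. Hence no polynomial $K$ can extend the guarantee to arbitrary recurrent policies. Clearing the bonus when the bit flips gives $L=2$ and restores it.

## 5 Discussion

**Equalization and amplification.** With enough rounds, all lossless memories have the same near-optimal regret bound at their fixed points. This is a form of equalization. On the ring, small and large memories share the same bonus-free plateau. With the bonus, every fixed point of the lossless memory is good, while a small memory remains capped. This is a form of amplification.

**A rescue does not need a large average bonus.** Our bonus averages at most $\varepsilon/(6H\Lambda)$ per step on every trajectory, which can be far below the price of movement. On an unvisited one-hot state it equals $\kappa/\sigma$, which is large. Comparing average bonus with penalty therefore does not predict whether a freeze ends.

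**Memory can defeat a bonus.** In Proposition 1(iv), the agent uses up the bonus in one memory state and then freezes in the other. Theorem 1 covers two remedies. Memory with Markov dynamics can be included in the state and in the bonus features. Any other memory can be read only when the bonus is cleared.

**Limitations.** Without restarts, we characterize approximate fixed points but do not show that training reaches one. The memory rule is given, so we do not show that gradient descent learns what to store. The information term also counts forgotten details that are irrelevant to control. Features are fixed and exactly linear, and returns are Monte Carlo. Theorem 2 needs a closed policy class, which can be very large for rich memories.

The polynomials have high degree. In particular, the theorems do not cover the experiments of Malegaonkar et al., which use short episodes, learned features and memory read at every step.

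## 6 Conclusion

In linear contextual MDPs with long rounds, a suitably scaled episodic bonus replaces the coverage assumption in the analysis of policy-gradient fixed points. The remaining regret is bounded by what memory forgets or is still learning, provided the policy reads memory only when the bonus is cleared. Whether the standard update converges without restarts remains open.

## References

- Abbasi-Yadkori, Pál and Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Agarwal, Henaff, Kakade and Sun (2020). PC-PG: Policy cover directed exploration for provable policy gradient learning. arXiv:2007.08459.
- Agarwal, Kakade, Lee and Mahajan (2021). On the theory of policy gradient methods. *JMLR* 22.
- Baxter and Bartlett (2001). Infinite-horizon policy-gradient estimation. *JAIR* 15.
- Bhandari and Russo (2024). Global optimality guarantees for policy gradient methods. *Operations Research*.
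- Duan et al. (2016). RL²: Fast reinforcement learning via slow reinforcement learning. arXiv:1611.02779.
- Hazan, Kakade, Singh and Van Soest (2019). Provably efficient maximum entropy exploration. *ICML*.
- Henaff, Jiang and Raileanu (2023). A study of global and episodic bonuses for exploration in contextual MDPs. *ICML*.
- Henaff, Raileanu, Jiang and Rocktäschel (2022). Exploration via elliptical episodic bonuses. *NeurIPS*.
- Jin, Yang, Wang and Jordan (2020). Provably efficient reinforcement learning with linear function approximation. *COLT*.
- Kakade (2003). *On the Sample Complexity of Reinforcement Learning*. PhD thesis, UCL.
- Kakade and Langford (2002). Approximately optimal approximate reinforcement learning. *ICML*.
- Kearns and Singh (2002). Near-optimal reinforcement learning in polynomial time. *Machine Learning* 49.
- Kumar et al. (2023). Continual learning as computationally constrained reinforcement learning. arXiv:2307.04345.
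- Lin, Bai and Mei (2024). Transformers as decision makers. *ICLR*.
- Liu, Raghunathan, Liang and Finn (2021). Decoupling exploration and exploitation for meta-reinforcement learning without sacrifices. *ICML*.
- Liu, Weisz, György, Jin and Szepesvári (2023). Optimistic natural policy gradient. arXiv:2305.11032.
- Malegaonkar, Patil and Christensen (2026). Reward structure shapes the interaction between episodic exploration and neural memory in reinforcement learning. arXiv:2608.05111.
- Nota and Thomas (2020). Is the policy gradient a gradient? *AAMAS*.
- Russo and Van Roy (2016). An information-theoretic analysis of Thompson sampling. *JMLR* 17.
- Scherrer and Geist (2014). Local policy search in a convex space and conservative policy iteration as boosted policy search. *ECML PKDD*.
- Toro Icarte et al. (2019). Learning reward machines for partially observable reinforcement learning. *NeurIPS*.
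- Viteri, Gomezjurado Gonzalez and Barrett (2026). When do intrinsic rewards lead to exploration? arXiv:2610.02159.

## Appendix: Formal Results and Proofs

In A.1–A.3, fix a round, condition on $(c,z_\ell)=(c,z)$, and drop $\ell,c,z$ from the notation. The states $s_0,\dots,s_T$ then form a time-homogeneous Markov chain, with some initial law and a kernel $\tilde P$. In both models, entrywise,

$$\tilde P\ge\gamma P^\pi\ge\frac\xi2\sum_aP_a.\tag{1}$$

Outside sums, $t$ denotes an independent uniform index in $\{0,\dots,T-1\}$. Let $\nu$ be the law of $s_t$, and write $\nu(f)=\mathbb Ef(s_t)$. An unmarked matrix norm is the operator norm.

### A.1 Returns See an Almost Constant Bonus

Put $\phi_i=\phi(s_i)$ and

$$M_i=\Big(\sigma I+\frac1T\sum_{k<i}\phi_k\phi_k^\top\Big)^{-1},$$

so that $\beta b_i=\kappa\phi_i^\top M_i\phi_i$. Since $M_i-M_{i+1}=\frac1TM_{i+1}\phi_i\phi_i^\top M_i$,

$$\tfrac12I\preceq M_i\preceq\tfrac1\sigma I,\qquad\|M_{i+1}-M_i\|_F\le\frac1{\sigma^2T}.\tag{2}$$

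For $M$ in this range, let $Q_M$ and $V_M$ be the discounted values of $\pi$ under the kernels $P_a$, for the fixed reward $r(s,a)+\kappa\phi(s)^\top M\phi(s)$. They lie in $[0,B]$. They are affine and $\kappa H$-Lipschitz in $M$.

Define the *view from $s$* by $\bar M(s)=\mathbb E[M_t\mid s_t=s]$. Set $\bar M(s)=I/\sigma$ when $\nu(s)=0$. For a floored policy $\pi'$, define

$$X(\pi')=\frac1T\sum_{t<T}\Big(\frac{\pi'(a_t\mid s_t)}{\pi(a_t\mid s_t)}-1\Big)G_t,\qquad \mathrm{Gap}^{c,z}=\max_{\pi'}\mathbb EX(\pi').$$

Without the conditioning, $\mathbb EX(\pi')=\langle v_\ell,\pi'-\pi_\ell\rangle$. Finally, put

$$W(s)=V_{\bar M(s)}(s),\qquad g(s)=\max_{\pi'}\sum_a(\pi'-\pi)(a\mid s)\,Q_{\bar M(s)}(s,a)\ge0 .$$

**Lemma 1.** *Let $\zeta=(HB+H^2/\sigma^2)/T$ and suppose $\sigma T\ge1$. Then*

$$\nu(g)\le\mathrm{Gap}^{c,z}+2\zeta,\qquad \nu(W-V^\pi)\le\frac\varepsilon4+\zeta .$$

*Proof.* In $G_i$, replace each $M_{i+k}$ by $M_i$ and extend the sum to infinity. Given the history through $(s_i,a_i)$, the result has expectation $Q_{M_i}(s_i,a_i)$ in both models. By (2), these changes alter the conditional expectation by at most

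$$\gamma^{T-i}B+\sum_k\gamma^k\frac{\kappa k}{\sigma^2T}.$$

The average of this error over $i$ is at most $\zeta$. Hence

$$\Big|\mathbb EX(\pi')-\mathbb E\sum_a(\pi'-\pi)(a\mid s_t)\,Q_{M_t}(s_t,a)\Big|\le2\zeta.\tag{3}$$

By affinity, we may replace $M_t$ by $\bar M(s_t)$ in (3). Maximizing state by state gives the first claim.

The same comparison gives $\nu(W)\le\mathbb EG_t+\zeta$. The extrinsic part of $\mathbb EG_t$ is at most $\nu(V^\pi)$, so it remains to bound the bonus part.

We have $b_i\le1/\lambda\le1$. The determinant identity behind the elliptical potential lemma (Abbasi-Yadkori et al. 2011) gives, on every trajectory,

$$\sum_ib_i\le2\sum_i\log(1+b_i)=2\log\det\Big(I+\frac1\lambda\sum_i\phi_i\phi_i^\top\Big)\le2d\Lambda .$$

So the average bonus is at most $2\kappa d\Lambda=\varepsilon/(6H\Lambda)$.

Let $k_0=\lceil H\log(1/\sigma)\rceil\le H\Lambda$. Bonuses received fewer than $k_0$ steps after $t$ contribute at most $2k_0\kappa d\Lambda$. Later ones contribute at most $\gamma^{k_0}H\kappa/\sigma\le\kappa H$ in expectation. The total is at most $3\kappa dH\Lambda^2=\varepsilon/4$. ∎

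### A.2 Adjacent States Have the Same View

Let $J(s)=\max_a\sum_{s'}P_a(s'\mid s)\,\|\bar M(s')-\bar M(s)\|$.

**Lemma 2.** *For any initial law and any mixing time,*

$$\mathbb E\|\bar M(s_{t+1})-\bar M(s_t)\|_F^2\le\frac{3d}{\sigma^3T},\qquad\text{and hence}\qquad \nu(J)\le\frac2\xi\sqrt{\frac{3d}{\sigma^3T}} .$$

*Proof.* Given $s_t$, the next state is independent of $(t,M_t)$, because the chain is Markov and time-homogeneous. Also $\mathbb E[M_t-\bar M(s_t)\mid s_t]=0$. Therefore

$$\mathbb E\|M_t-\bar M(s_{t+1})\|_F^2=\mathbb E\|M_t-\bar M(s_t)\|_F^2+\mathbb E\|\bar M(s_t)-\bar M(s_{t+1})\|_F^2.\tag{4}$$

All these differences have Frobenius norm at most $\sqrt d/\sigma$. By (2), replacing $M_t$ by $M_{t+1}$ changes the left side by at most $2\sqrt d/(\sigma^3T)$.

After this replacement, the left side averages $\|M_i-\bar M(s_i)\|_F^2$ over $i=1,\dots,T$. The first term on the right averages the same quantity over $i=0,\dots,T-1$. The two differ by at most $d/(\sigma^2T)$.

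Thus the last term of (4) is at most $3d/(\sigma^3T)$. The bound on $\nu(J)$ follows from (1) and Cauchy–Schwarz. ∎

### A.3 Optimism with State-Dependent Views

The next lemma follows the explore-or-exploit principle of Kearns and Singh (2002). The additional difficulty is that the reward used for comparison changes with the state.

Let $\pi^\star$ be optimal for $c$, and set $\pi^\dagger=(1-A\xi)\pi^\star+\xi$. This policy is floored. Write $r^\dagger,P^\dagger,V^\dagger$ for its mean reward, kernel and value. The performance-difference identity gives

$$V^\star-V^\dagger\le A\xi H^2=\varepsilon/4.\tag{5}$$

**Lemma 3.** *With $\alpha=\kappa H+AH^3d/\kappa$,*

$$\nu(V^\dagger-W)\le\frac\varepsilon4+K\Big(\nu(g)+\alpha\,\nu(J)+\frac HT\Big).$$

*Proof.* Write $q(s)=\kappa\phi(s)^\top\bar M(s)\phi(s)$ and $\Delta=V^\dagger-W$. Then $\Delta\le H$. By the definition of $g$, the Bellman equation for $Q_{\bar M(s)}$, and the Lipschitz bound,

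$$W(s)\ge\sum_a\pi^\dagger(a\mid s)Q_{\bar M(s)}(s,a)-g(s)\ge r^\dagger(s)+q(s)+\gamma P^\dagger W(s)-\kappa HJ(s)-g(s).$$

Consequently

$$\Delta\le g+\kappa HJ-q+\gamma P^\dagger\Delta.\tag{6}$$

*Step 1: the bonus pays for errors at the next state.* Put $e=\min(H,\,g+\alpha J)$. Assumption 1 gives vectors $w_a$ with $P_ae=\phi^\top w_a$ and $\|w_a\|\le H\sqrt d$. Define

$$u(s)=\frac1{4\kappa}\sum_aw_a^\top\bar M(s)^{-1}w_a .$$

For positive definite $M$, we have $\phi^\top w\le\kappa\phi^\top M\phi+w^\top M^{-1}w/(4\kappa)$. Also, inversion is $4$-Lipschitz on matrices $M\succeq I/2$. These two facts give

$$P^\dagger e\le q+u,\qquad P^\dagger u\le u+\frac{AH^2d}\kappa J.\tag{7}$$

*Step 2: $\Delta\le e+Hu$ at every state.* Suppose instead that $\Delta-e-Hu$ has a positive maximum $\delta$, attained at $s$. Since $\Delta\le H$ and $u\ge0$, we have $e(s)<H$. Hence $e(s)=g(s)+\alpha J(s)$. By (6), (7) and $1+\gamma H=H$, at this state

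$$\begin{aligned}\Delta&\le g+\kappa HJ-q+\gamma P^\dagger(\delta+e+Hu)\\&\le g+\alpha J+u+\gamma Hu+\gamma\delta\\&=e+Hu+\gamma\delta .\end{aligned}$$

So $\delta\le\gamma\delta$, a contradiction.

*Step 3: averaging.* Matrix inversion is operator convex, so

$$\mathbb E\,\bar M(s_t)^{-1}\preceq\mathbb EM_t^{-1}\preceq\sigma I+\nu(\phi\phi^\top).$$

Using $0\le P_ae\le H$ and then (1),

$$4\kappa\,\nu(u)\le\sigma AH^2d+H\sum_a\nu(P_ae)\le\sigma AH^2d+\frac{2H}\xi\,\mathbb E\,e(s_{t+1}).$$

Shifting the index gives $\mathbb E\,e(s_{t+1})\le\nu(e)+H/T$. Since $K\ge2$, Step 2 yields

$$\nu(\Delta)\le\frac{\sigma AH^3d}{4\kappa}+K\Big(\nu(e)+\frac HT\Big).$$

The first term equals $(\varepsilon/4)\sqrt\sigma\,\Lambda^2$. It is at most $\varepsilon/4$, because $\sqrt\sigma\le1/384$. Finally, $\nu(e)\le\nu(g)+\alpha\nu(J)$. ∎

### A.4 Proof of Theorem 1

Choose $T_0\ge\max(H^2,1/\sigma)$ so that, for all $T\ge T_0$,

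$$\zeta+K\Big(2\zeta+\frac{2\alpha}\xi\sqrt{\frac{3d}{\sigma^3T}}+\frac HT\Big)\le\frac\varepsilon4 .$$

A polynomial in $d,A,H,1/\varepsilon$ suffices. Write

$$V^\star-V^\pi=(V^\star-V^\dagger)+(V^\dagger-W)+(W-V^\pi).$$

By (5) and Lemmas 1–3, for every round and every $(c,z)$ of positive probability,

$$\nu(V_c^\star-V_c^\pi)\le\varepsilon+K\,\mathrm{Gap}^{c,z}.\tag{8}$$

The deviation in $\mathrm{Gap}^{c,z}$ may use the context. We now remove this dependence. Let $\mathbb P_{c,z}$ and $\mathbb P_z$ be the laws of $\tau_\ell$ given $(c,z)$ and given $z$. For fixed $z$ and $\pi'$, the quantity $X(\pi')$ is a function of the record.

Without restarts, $G_t\le B$. With restarts, $G_t$ is at most $B/H$ times a geometric variable of mean $H$. In either model and under either law, $\mathbb EG_t^2\le2B^2$. Since $|\pi'/\pi-1|\le1/\xi$,

$$\mathbb E\max_{\pi'}X(\pi')^2\le2B^2/\xi^2.\tag{9}$$

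For probability vectors $y,y'$, Cauchy–Schwarz and $\sum(\sqrt y-\sqrt{y'})^2\le\mathrm{KL}(y\|y')$ give

$$|\mathbb E_yX-\mathbb E_{y'}X|\le\sqrt{2(\mathbb E_yX^2+\mathbb E_{y'}X^2)\,\mathrm{KL}(y\|y')}.$$

It follows that

$$\mathrm{Gap}^{c,z}\le\max_{\pi'}\mathbb E[X(\pi')\mid z]+\frac{3B}\xi\sqrt{\mathrm{KL}(\mathbb P_{c,z}\|\mathbb P_z)} .$$

The first term averages to $\mathrm{Gap}_\ell$, because a deviation can be chosen separately for each $z$. The divergence averages to $I(c;\tau_\ell\mid z_\ell)$.

The last step uses the chain rule as in Russo and Van Roy (2016), with forgetting measured in the spirit of Kumar et al. (2023):

$$I(c;\tau_\ell\mid z_\ell)=\big[I(c;z_\ell,\tau_\ell)-I(c;z_{\ell+1})\big]+\big[I(c;z_{\ell+1})-I(c;z_\ell)\big].$$

The average over $\ell$ is $\mathrm{Forget}+\mathrm{Learn}/L$. Averaging (8) over $c,z,\ell$ and applying Jensen's inequality proves the theorem. ∎

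### A.5 Proof of Corollary 1

Normalize the bias function $h$ to take values in $[0,D]$. A policy attaining the optimality equation, with kernel $P$, has mean reward $\bar r_c+h-Ph$. Its discounted value is

$$H\bar r_c+h-(1-\gamma)\sum_{k\ge1}\gamma^{k-1}P^kh\ \ge\ H\bar r_c-D .$$

Thus $V_c^\star\ge H\bar r_c-D$. Within a round, the Bellman equation and an index shift give

$$\mathbb Er_t=\mathbb E[V^\pi(s_t)-\gamma V^\pi(s_{t+1})]\ge\frac{\nu(V^\pi)}H-\frac HT .$$

Average over $c,z,\ell$ and use $T\ge H^2$. ∎

### A.6 Proof of Theorem 2

Fix the policies of the earlier rounds. The law of $(c,z_\ell,s_0)$ is then independent of $\pi=\pi_\ell$. Later rounds do not affect $\mathrm{Gap}_\ell$.

Given $(c,z)$, let $\mu_c$ be the initial distribution of the environment. The chain with restarts has stationary law $\rho=(1-\gamma)\mu_c(I-\gamma P^\pi)^{-1}$. After $k$ steps from any state, it is within total variation $\gamma^k$ of $\rho$.

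Put $\Sigma=\rho(\phi\phi^\top)$. In the manner of Hazan et al. (2019), we use a potential depending on the occupancy:

$$F(\pi)=\mathbb E_{c,z}\Big[\rho(r^\pi)+\kappa\int_0^1\log\det\Big(I+\frac x\sigma\Sigma\Big)\frac{dx}x\Big]\in[0,B].$$

*Step 1: the update is nearly $\nabla F$.* The gradient of the integral with respect to $\Sigma$ is $M^\circ=\int_0^1(\sigma I+x\Sigma)^{-1}dx$. The policy-gradient theorem gives

$$\langle\nabla F,\pi'-\pi\rangle=\mathbb E_{c,z}\,\mathbb E_{s\sim\rho}\sum_a(\pi'-\pi)(a\mid z,s)\,Q_{M^\circ}(s,a).$$

Let $Y_i=\phi_i\phi_i^\top-\Sigma$. Then $\|Y_i\|_F\le2$ and $\|\mathbb E[Y_{i+k}\mid s_i]\|_F\le2\gamma^k$. Therefore $\mathbb E\|\sum_{k<i}Y_k\|_F^2\le8HT$, and

$$\mathbb E\big\|M_i-(\sigma I+\tfrac iT\Sigma)^{-1}\big\|\le\sigma^{-2}\sqrt{8H/T}.$$

Make this replacement in (3). Next replace the law of $s_i$ by $\rho$, at an average cost of at most $2BH/T$. Finally replace the Riemann sum by $M^\circ$, at a cost of at most $2\kappa H/(\sigma^2T)$. Uniformly in $\pi$ and $\pi'$,

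$$|\langle v_\ell-\nabla F,\pi'-\pi\rangle|\le\zeta':=2\zeta+\frac{2\kappa H}{\sigma^2}\Big(\sqrt{\frac{8H}T}+\frac1T\Big)+\frac{2BH}T .$$

*Step 2: smoothness.* Along a segment between two policies, differentiating the resolvent gives $\|\rho'\|_1\le2H$ and $\|\rho''\|_1\le8H^2$. As a function of $\Sigma$, the integral has gradient of operator norm at most $1/\sigma$. Its Hessian is bounded by $1/\sigma^2$ in Frobenius norm. Hence

$$|F''|\le8H^2+8H+\kappa\Big(\frac{8H^2}\sigma+\frac{4H^2}{\sigma^2}\Big)\le\frac{24H^2}{\sigma^2}.$$

*Step 3: ascent.* Symmetrization and the maximal inequality for a finite family of Rademacher sums, together with (9), bound the expected largest estimation error over $\Pi$ by

$$\zeta''=\frac{4B}\xi\sqrt{\frac{\log(2|\Pi|)}m}.$$

Each iteration therefore increases $F$, in conditional expectation, by at least

$$\eta\,(\mathrm{Gap}_\ell-\chi-\zeta'-2\zeta'')-12\eta^2H^2/\sigma^2 .$$

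Summing over the $N$ iterations shows that the retained policy satisfies

$$\mathbb E\,\mathrm{Gap}_\ell\le\chi+\zeta'+2\zeta''+\frac{12\eta H^2}{\sigma^2}+\frac B{\eta N}.$$

Polynomial choices of $T,m,1/\eta,N$ make each of the last four terms at most $\varepsilon/(4K)$. Average over the rounds and apply Theorem 1 to each possible output. ∎

### A.7 Proof of Proposition 1

In each context, the optimality equation holds with gain $1/n$ and bias $h(i)=i/n$. A lap can end at a given step only if the last $n$ actions were $c_0,\dots,c_{n-1}$, played at positions $0,\dots,n-1$.

**(i)** Playing either digit at position $i$ reveals $c_i$, and the revealed digits always form a prefix of $c$. Store that prefix. Given the whole history, $c$ is uniform among its completions. So this memory is lossless, has fewer than $2^{n+1}$ values, and has $\mathrm{Learn}\le n$.

At a fixed point, Theorem 1 gives $\mathrm{Reg}\le2\varepsilon\le2$. Corollary 1 with $D=1$ gives mean reward at least $1/n-4/H=0.9/n$.

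**(ii)** Play each digit with probability $\xi$, whatever the position and memory. A lap ends at any given step with probability at most $\xi^n$, which gives the reward bound.

The quantity $\mathbb EX(\pi')$ is the average change in $\mathbb EG_t$ when the single action $a_t$ is drawn from $\pi'$. Such a deviation cannot raise the probability of resting at step $t$, which is already maximal. It does not change that probability at later steps.

A lap ending at any step still needs at least $n-1$ specified digits drawn from $\pi$. The change in $\mathbb EG_t$ is therefore at most $H\xi^{n-1}$.

**(iii)** Let $y(c,z)=\prod_i\pi_\ell(c_i\mid z,i)$, so that $\sum_cy(c,z)\le1$ for every $z$. A lap contained in round $\ell$ ends at a given step with probability at most

$$\mathbb E\,y(c,z_\ell)\le2^{-n}\sum_z\sum_cy(c,z)\le|\mathcal Z|2^{-n}.$$

At most one lap ending in a round starts before it. Resting contributes at most $p$ per step.

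**(iv)** In the first half, play the correct digit with probability $1-2\xi$. In the second half, rest with probability $1-2\xi$. Both chains are ergodic. Call their stationary laws $\nu_1$ and $\nu_2$. For small $\varepsilon$, we have $\nu_1(i)\ge1/(2n)$ for all $i$, and $\nu_2(n-1)\le\xi^{n-1}$.

Fix $\varepsilon$ and let $T\to\infty$. By the ergodic theorem, the bonus for position $i$ at time $xT$ converges in probability to

$$\frac{\kappa}{\sigma+\min(x,\frac12)\,\nu_1(i)+(x-\frac12)_+\,\nu_2(i)} .$$

This limit is deterministic. Its average over either half is at most $4n\kappa\Lambda$, which tends to zero with $\varepsilon$.

All quantities are bounded for fixed $\varepsilon$, so the comparison leading to (3) applies on each half. The limiting gap is the mean, over the two halves, of the stationary expected greedy advantage for the reward $r$ plus that half's average bonus.

As $\varepsilon\to0$, the two action-value functions converge to the bonus-free values of "always advance" and "always rest". The wrong digit is always worse than resting, since it has the same transition and a smaller reward.

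For "always advance", $V(i)\ge V(0)$ and $(1-\gamma)V(0)\ge\gamma^{n-1}/n>p$. Advancing is therefore strictly better than resting, whose value is $p+\gamma V(0)$, at every position.

For "always rest", $V\equiv pH$. Resting beats advancing by $p$ at every position except $n-1$.

These strict preferences persist for small $\varepsilon$. The only positive advantage is then at position $n-1$ in the second half. There all actions lead to $0$, so the advantage is at most $1$. The limiting gap is thus at most $\xi^{n-1}/2$.

The limiting reward per step tends to $\frac12(1/n+p)=0.625/n$ as $\varepsilon\to0$. Both stated bounds follow for small $\varepsilon$ and large $T$. ∎
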